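\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Analysis of Randomized Augmentation and
Additive Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Pan and Zhao showed that a normalized matrix of numerical rank $\rho$ is
likely to become well-conditioned once enough Gaussian columns are attached
to it.
\item
We derive their bound, constants included, from two inequalities for the
components of a single vector. Earlier proofs reduce the problem to a square
block matrix and then invert it or solve a system with it. Our proof needs
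neither step.
\item
The same two inequalities cover their dual theorem and simultaneous
augmentation by rows and columns.
\item
One more identity covers additive preprocessing $A\rightarrow A+UV^T$ of any
rank. It replaces the Sherman--Morrison--Woodbury formula and gives the
improved estimate that Pan and Zhao asked for.
\end{itemize}
\end{abstract}

\paragraph{\bf 2000 Math. Subject Classification:}
65F35, 15A12, 15A52

\paragraph{\bf Key Words:}
Gaussian random matrices; Augmentation; Additive preprocessing;
Smallest singular value; Duality

%------------------------------------------------------------------------------
\section{Introduction}\label{sintro}

\subsection{Randomized augmentation: the theorem and the idea}

Let an $m\times n$ matrix $A$ have norm 1 and numerical rank $\rho$, and let
$U$ be an $m\times q$ matrix of independent standard normal variables. The
main theorem of Pan and Zhao \cite[Theorem 4.1]{PZ14} concerns the
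{\em western augmentation} $K=(U~|~A)$. With too few new columns, $K$ stays
rank deficient or ill-conditioned. With enough of them, $K$ has full rank
with probability 1, and
\begin{equation}\label{eqpz}
\|K^+\|\le \max\{1,\nu^+_{m-\rho,q}\}\,
\frac{1+\nu_{\rho,m-\rho}}{\sigma_\rho(A)}.
\end{equation}
Here $\nu_{i,j}$ and $\nu^+_{i,j}$ are the norms of an $i\times j$ Gaussian
matrix and of its pseudo-inverse.

We prove this by testing $K^T$ on a vector $y$. The component of $y$ in the
leading left singular space of $A$ is controlled by $A^Ty$. Once that
component is under control, the other one is controlled by $U^Ty$. The
triangle inequality in the plane combines the two estimates into
(\ref{eqpz}). The complete proof consists of Lemma \ref{leplane} and
Theorem \ref{thwest}, and it uses no estimates for random matrices.

\subsection{Randomized additive preprocessing}

The paper \cite{PZ14} extends its theorem to $C=A+UV^T$, for an $n\times n$
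matrix $A$ and Gaussian $n\times r$ matrices $U$ and $V$. It treats the
ranges $r=n-\rho$, $n-\rho<r<2n-\rho$, and $r\ge 2n-\rho$ by separate
arguments. In the middle range the Sherman--Morrison--Woodbury formula makes
the bound at least quadratic in $1/\sigma_\rho(A)$, and
\cite[Section 5.3]{PZ14} asks for an improvement.

We again use a test vector $x$. The vector $Cx$ controls $V^Tx$, hence also
$Ax$, and by (\ref{eqpz}) these two vectors control $x$. The resulting bound
is linear in $1/\sigma_\rho(A)$ for all $r\ge n-\rho$.

\subsection{Some related works}

We take from \cite{PZ14} the splitting of $U$ along the singular spaces of
$A$ and the restriction to the row space of its trailing block. The same
splitting appears in \cite[Theorem 9.1]{HMT11}. The proof in \cite{PZ14}
diagonalizes $A$, discards its trailing singular values, and diagonalizes a
random block by a second SVD. It then deletes columns to reach a square
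matrix, inverts that matrix, and factors the inverse into three matrices.

The shortest related arguments we know are due to Urschel \cite{U26}. His
Lemma 4.5 treats augmentation by shifted Gaussian columns, with fourfold
oversampling and an unspecified constant. It compares the augmented matrix
with a square block triangular one and inverts the latter. His Lemma 4.6 is a
deterministic bound for a square bordered matrix, close in form to ours, and
is proved from a formula for the solution of the bordered system. Our
simplification removes both the reduction to a square matrix and the formula
for an inverse or a solution. As a result, wide, square, and tall matrices
$K$ make up a single case. Estimating two components in succession is itself
an old device, familiar from saddle point problems \cite{B74}.

For earlier work on additive preprocessing see \cite{PQZ12} and the
references there. For matrices of exact rank $n-r$, the inverse of $C$ is
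estimated by block formulas in \cite[Theorem 3]{SGG14} and
\cite[Theorem 3.1]{SS20}. Theorem 4.1 of \cite{SS20} treats a nonsingular
matrix $A$ in terms of $\sigma_n(A)$. Closest to our Section \ref{sadd} is
\cite[Theorem 2]{SGG14}, which bounds $V^Tx$ by projecting $Cx$ onto the left
null space of $A$. We project onto a space that also depends on $V$, and this
removes the restriction on the rank.

\subsection{Organization of the paper}

Part I (Section \ref{saug}) proves the main theorem and extends it to
northwestern and dual augmentation. Part II (Sections \ref{sadd} and
\ref{sconc}) covers additive preprocessing and gives a summary. The Appendix
lists the Gaussian estimates that turn our bounds into numbers. Two statements
of \cite{PZ14} on augmentation need correction; see Remarks \ref{rethr} and
\ref{renw}.

\subsection{Some basic definitions}

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm.

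$\mathcal R(M)$, $\mathcal N(M)$, $M^+$, and
$\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the range, null space,
Moore--Penrose pseudo-inverse, and singular values of $M$.

A matrix $A$ is {\em normalized} if $\|A\|=1$. It then has {\em numerical
rank} $\rho$ if $\sigma_{\rho+1}(A)$ is small and $\sigma_\rho(A)$ is not.
None of our upper bounds needs $\sigma_{\rho+1}(A)$ to be small.

We write $G\in\mathcal G^{i\times j}$, and call $G$ {\em Gaussian}, if its
entries are independent standard normal variables. Such a matrix has full
rank with probability 1. If fixed matrices $S$ and $T$ have orthonormal
columns, then $S^TGT$ is Gaussian too.

$\nu_{i,j}$ and $\nu^+_{i,j}$ stand for $\|G\|$ and $\|G^+\|$, for some
$G\in\mathcal G^{i\times j}$ specified in the proof at hand. They are 0 if
$ij=0$. Likewise $\nu_h^+$ stands for $\|(M+G)^{-1}\|$, where
$G\in\mathcal G^{h\times h}$ and $M$ is independent of $G$.

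Statements about random matrices are understood to hold with probability 1.

\bigskip
\noindent{\Large\bf\em PART I: Augmentation}

%------------------------------------------------------------------------------
\section{Analysis of Augmentation with a Test Vector}\label{saug}

\subsection{An inequality in the plane}

\begin{lemma}\label{leplane}
If nonnegative numbers satisfy $\xi\le\beta a$ and
$\eta\le\alpha(b+\nu\xi)$, then
$$\sqrt{\xi^2+\eta^2}\le
\big(\max\{\alpha,\beta\}+\alpha\beta\nu\big)\sqrt{a^2+b^2}.$$
\end{lemma}

\begin{proof}
The vector $(\xi,\eta)$ is bounded entrywise by
$(\beta a,\alpha b)+(0,\alpha\beta\nu a)$. Apply the triangle inequality.
\end{proof}

\subsection{Western and northern augmentation}

For a normalized matrix $A$, take $\sigma=\sigma_\rho(A)$ in the next theorem.

\begin{theorem}\label{thwest}
Let $A\in\mathbb R^{m\times n}$, $0<\sigma\le\min\{1,\sigma_\rho(A)\}$,
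$U\in\mathcal G^{m\times q}$, $K=(U~|~A)$, and $k=\min\{m,q+\rho\}$. Then
$\|K\|\le\|A\|+\nu_{m,q}$ and
\begin{equation}\label{eqmain}
\frac1{\sigma_k(K)}\le
\max\Big\{\alpha,\frac1\sigma\Big\}+\frac{\alpha\nu}{\sigma}
\le N,\quad{\rm where}\quad N=\max\{1,\alpha\}\,\frac{1+\nu}{\sigma},
\end{equation}
for independent random variables $\alpha=\nu^+_{m-\rho,q}$ and
$\nu=\nu_{\rho,k-\rho}$. Moreover,

(i) if $q+\rho<\min\{m,n+q\}$, then
$\sigma_{k+1}(K)\le\sigma_{\rho+1}(A)$, so that $K$ is rank deficient or
ill-conditioned whenever $A$ is normalized and has numerical rank $\rho$;

(ii) otherwise $K$ has full rank, and

(iii) $\|K^+\|\le N$.
\end{theorem}

\begin{proof}
Let $(S_0~|~S_1)$ be the $m\times m$ orthogonal matrix of left singular
vectors of $A$, with the $\rho$ leading ones in $S_0$. The matrices
$U_0=S_0^TU$ and $U_1=S_1^TU$ are independent and Gaussian, and
$\rank(U_1)=k-\rho$. Let the columns of $Q=Q(U_1)$ be an orthonormal basis of
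$\mathcal R(U_1^T)$, and put $\alpha=\|U_1^+\|$ and $\nu=\|U_0Q\|$. Given
$U_1$, the matrix $U_0Q$ is Gaussian, so $\alpha$ and $\nu$ are distributed
as stated.

The vectors $y=S_0y_0+S_1y_1$ with $y_0\in\mathbb R^\rho$ and
$y_1\in\mathcal R(U_1)$ form a space of dimension $k$. For each of them
$U_1^Ty_1=U^Ty-U_0^Ty_0$ lies in $\mathcal R(Q)$, and so
\begin{equation}\label{eqtwo}
\|y_0\|\le\frac{\|A^Ty\|}{\sigma},\qquad
\|y_1\|\le\alpha\,\|Q^TU_1^Ty_1\|\le\alpha\big(\|U^Ty\|+\nu\|y_0\|\big).
\end{equation}
Since $\|A^Ty\|^2+\|U^Ty\|^2=\|K^Ty\|^2$, Lemma \ref{leplane} gives
$$\|y\|\le\big(\max\{\alpha,1/\sigma\}+\alpha\nu/\sigma\big)\|K^Ty\|.$$
Now (\ref{eqmain}) follows from the minimax principle and $\sigma\le1$.

In case (i), truncating the SVD of $A$ to rank $\rho$ moves $K$ by
$\sigma_{\rho+1}(A)$ to a matrix of rank at most $q+\rho=k$, while
$\|K\|\ge\|A\|$. Otherwise $k=\min\{m,n+q\}$, and (\ref{eqmain}) gives (ii)
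and (iii). The bound on $\|K\|$ is the triangle inequality.
\end{proof}

Transposition gives the same theorem for {\em northern augmentation}, which
attaches Gaussian rows.

\begin{remark}\label{rethr}
Part (iii) implies (\ref{eqpz}), because $k\le m$ and padding $U_0Q$ with
Gaussian columns cannot decrease its norm. The threshold in part (i) is
printed in \cite[Theorem 4.1]{PZ14} as $\min\{m,n\}$. The two thresholds
disagree only when $\rho<n\le q+\rho<m$. There the printed claim of full rank
fails for every $A$ of rank $\rho$, since $\rank(K)\le q+\rho$. Even for
those matrices $\|K^+\|=1/\sigma_k(K)$, and so (\ref{eqmain}) still yields
(\ref{eqpz}).
\end{remark}

\begin{corollary}\label{cowest}
Let $\|A\|=1$, $\sigma=\sigma_\rho(A)>0$, $d=m-\rho\ge1$, and $p=q-d\ge0$.
For $t\ge1$ and $u\ge0$, with probability at least
$1-t^{-p-1}-\exp(-u^2/2)$,
$$\|K^+\|\le\max\Big\{1,\frac{et\sqrt q}{p+1}\Big\}\,
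\frac{1+\sqrt\rho+\sqrt d+u}{\sigma}.$$
If $p\ge1$, then
$$\mathbb E\|K^+\|\le\max\Big\{1,\frac{e\sqrt q}{p}\Big\}\,
\frac{2+\sqrt\rho+\sqrt d}{\sigma}.$$
\end{corollary}

\begin{proof}
Insert Facts \ref{fanorm} and \ref{fainv} into (\ref{eqmain}). For the
expectation use $\|K^+\|\le(1+\alpha(1+\nu))/\sigma$ and the independence of
$\alpha$ and $\nu$.
\end{proof}

Corollary 4.1 of \cite{PZ14} has $\sqrt d$ in place of $\sqrt q$, because it
quotes the estimate of \cite{HMT11} for $\mathbb E\,\nu^+_{d,q}$ with the
smaller dimension in place of the larger one. This changes the bound by at
most a factor of 2.

\subsection{Northwestern augmentation}

\begin{theorem}\label{thnw}
Keep the notation $A$, $U$, $k$, and $N$ of Theorem \ref{thwest}. Let $U$,
$V\in\mathcal G^{n\times s}$, and $W\in\mathcal G^{s\times q}$ be
independent, and write
$$\widehat K=\begin{pmatrix}W&V^T\\U&A\end{pmatrix},\qquad
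j=\min\{m+s,\;n+q,\;q+s+\rho\}.$$
Then $\|\widehat K\|\le\|A\|+\nu_{m,q}+\nu_{s,n+q}$, and

(i) if $q+\rho<m$ and $s+\rho<n$, then $j<\min\{m+s,n+q\}$ and
$\sigma_{j+1}(\widehat K)\le\sigma_{\rho+1}(A)$;

(ii) otherwise $\widehat K$ has full rank, and

(iii) $\|\widehat K^+\|\le N\max\{1,\nu^+_{n+q-k,s}\}(1+\nu_{k,j-k})$.
\end{theorem}

\begin{proof}
The norm bound and part (i) follow as before. Next fix $U$. The matrix
$\widehat K^T$ is a western augmentation of $(U~|~A)^T$ by $s$ Gaussian
columns. Apply (\ref{eqmain}) to it, with $k$ and $1/N$ in place of $\rho$
and $\sigma$. This bounds $1/\sigma_j(\widehat K)$ by the expression in
(iii), because $\min\{n+q,s+k\}=j$. Outside case (i) we have
$j=\min\{m+s,n+q\}$.
\end{proof}

\begin{remark}\label{renw}
For $q+\rho\ge m$, Theorem 4.2 of \cite{PZ14} asserts (iii) with the factor
$N$ alone. That assertion is false. For $A=\diag(1,0)$ and $q=s=2$, the
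variable $N$ has a finite mean. The leading entry of $\widehat K^{-1}$,
however, equals $1/(w_{11}-c)$ with $c$ independent of $w_{11}$, and so
$\mathbb E\|\widehat K^{-1}\|=\infty$.
\end{remark}

\subsection{Dual western augmentation}

In the dual setting the attached block is fixed and the input is random.

\begin{theorem}\label{thdual}
Let $U\in\mathbb R^{m\times q}$ be normalized and have rank $q$, where
$m-\rho\le q<m$ and $\rho\le n$. Let $A=\bar U\bar V^T$ for possibly
dependent matrices $\bar U\in\mathcal G^{m\times\rho}$ and
$\bar V\in\mathcal G^{n\times\rho}$. Then $K=(U~|~A)$ has full rank, and
$$\|K^+\|\le\max\{\|U^+\|,\;\nu^+_{m-q,\rho}\nu^+_{n,\rho}\}
+\|U^+\|\,\nu^+_{m-q,\rho}\,\nu_{q,m-q}.$$
\end{theorem}

\begin{proof}
View $(\bar U~|~U)$ as a western augmentation of $U$. Then (\ref{eqtwo})
holds for all $y\in\mathbb R^m$, with $\alpha=\nu^+_{m-q,\rho}$ and
$\nu=\nu_{q,m-q}$. Write $\lambda=\sigma_\rho(\bar V)=1/\nu^+_{n,\rho}$.
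Since $\|\bar U^Ty\|\le\|A^Ty\|/\lambda$, we obtain
$$\|y_0\|\le\|U^+\|\,\|U^Ty\|,\qquad
\|y_1\|\le(\alpha/\lambda)\big(\|A^Ty\|+\lambda\nu\|y_0\|\big).$$
Apply Lemma \ref{leplane}.
\end{proof}

This bound is at most $\|U^+\|\max\{1,\alpha/\lambda\}(1+\lambda\nu)$. Here
$\nu\le\nu_{q,\rho}$, and $\lambda$ is at most the norm of any column of
$\bar V$. Hence it implies the bound of \cite[Theorem 6.1]{PZ14} for
$m-\rho\le q<m$, which is the nontrivial case of that theorem.

\bigskip
\noindent{\Large\bf\em PART II: Additive Preprocessing and Summary}

%------------------------------------------------------------------------------
\section{Analysis of Additive Preprocessing with a Test Vector}\label{sadd}

\subsection{Recovering $V^Tx$ from $Cx$}

\begin{lemma}\label{lerec}
Fix $A\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times r}$ of rank $h$.
Let $U\in\mathcal G^{n\times r}$ and $C=A+UV^T$. Then
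$$\|V^Tx\|\le\nu_h^+\|Cx\|\quad{\rm for~all}~x\in\mathbb R^n.$$
\end{lemma}

\begin{proof}
The space $A\,\mathcal N(V^T)$ has dimension at most $n-h$. Choose $h$
orthonormal vectors orthogonal to it as the columns of $Z$. Let the columns
of $Q$ be an orthonormal basis of $\mathcal R(V^T)$. The matrix $Z^TA$
vanishes on $\mathcal N(V^T)=\mathcal N(Q^TV^T)$, and so $Z^TA=MQ^TV^T$ for a
fixed $h\times h$ matrix $M$. Since $V^T=QQ^TV^T$,
$$Z^TCx=(M+Z^TUQ)\,Q^TV^Tx.$$
The matrix $Z^TUQ$ is Gaussian, so $M+Z^TUQ$ is nonsingular. Finally,
$\|Q^TV^Tx\|=\|V^Tx\|$ and $\|Z^TCx\|\le\|Cx\|$.
\end{proof}

\subsection{Estimation of the norm $\|C^{-1}\|$}

\begin{theorem}\label{thadd}
Let $A\in\mathbb R^{n\times n}$ be normalized, with
$\sigma=\sigma_\rho(A)>0$, and let $C=A+UV^T$ for independent
$U,V\in\mathcal G^{n\times r}$. Write $p=r+\rho-n$, $h=\min\{n,r\}$, and
$$N=\max\{1,\nu^+_{n-\rho,r}\}\,(1+\nu_{\rho,n-\rho})/\sigma.$$
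Then $\|C\|\le1+\|U\|\,\|V\|$, and the following hold.

(i) If $p<0$, then $\sigma_n(C)\le\sigma_{\rho+1}(A)$.

(ii) If $p\ge0$, then $C$ is nonsingular and
$\|C^{-1}\|\le\sqrt2\,\max\{1,\nu_h^+\}(1+\nu_{n,r})\,N$.

(iii) If $r\ge n$, then $\|C^{-1}\|\le\nu_n^+\nu^+_{n,r}$.

(iv) If $0<p<n$, then
$\|C^{-1}\|\le(1+\nu_{n,p}\nu_p^+)\|C_-^{-1}\|$, where $C_-=A+U_-V_-^T$ and
$U_-$, $V_-$ consist of the first $n-\rho$ columns of $U$, $V$.

(v) If $p=0$ and $\rank(A)=\rho$, then
$\|C^{-1}\|\le\max\{1,\nu^+_{r,r}\}(1+\nu_{\rho,r})\,N$, even for dependent
$U$ and $V$.
\end{theorem}

\begin{proof}
The bound on $\|C\|$ is clear, and truncating $A$ to rank $\rho$ gives (i).
Let $p\ge0$. For $x\in\mathbb R^n$ write $\xi=\|V^Tx\|$ and $\eta=\|Ax\|$.
Theorem \ref{thwest}, applied to $(V~|~A^T)$, gives
\begin{equation}\label{eqnorth}
\|x\|\le N\sqrt{\xi^2+\eta^2}.
\end{equation}

(ii) Lemma \ref{lerec}, applied conditionally on $V$, and the equation
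$Ax=Cx-UV^Tx$ give
$$\xi\le\nu_h^+\|Cx\|,\qquad\eta\le\|Cx\|+\|U\|\,\xi.$$
Apply Lemma \ref{leplane} with $\alpha=1$ and $a=b=\|Cx\|$, and then
(\ref{eqnorth}).

(iii) Here $\|x\|\le\|V^+\|\,\xi$ and $\xi\le\nu_n^+\|Cx\|$.

(iv) Write $C=C_-+\bar U\bar V^T$, where $\bar U$ and $\bar V$ hold the last
$p$ columns of $U$ and $V$. The matrix $C_-$ is nonsingular by (ii). Lemma
\ref{lerec}, applied conditionally on $C_-$ and $\bar V$, gives
$\|C_-x\|\le(1+\|\bar U\|\nu_p^+)\|Cx\|$.

(v) Define $S_i$ and $U_i=S_i^TU$ as in the proof of Theorem \ref{thwest}.
Now $S_1^TA=O$, and so $S_1^TCx=U_1V^Tx$ and $\eta=\|S_0^TAx\|$. Hence
$$\xi\le\|U_1^{-1}\|\,\|S_1^TCx\|,\qquad
\eta\le\|S_0^TCx\|+\|U_0\|\,\xi.$$
Apply Lemma \ref{leplane} and (\ref{eqnorth}). No independence has been used.
\end{proof}

\begin{remark}\label{recomp}
Part (v) implies the upper bound of \cite[Theorem 5.3]{PZ14}. Call the bound
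in (v) $B$. As in \cite{PZ14}, it extends to numerical rank $\rho$ at the
cost of a factor of $1.5$ whenever $B\sigma_{\rho+1}(A)\le1/3$, because
truncating $A$ changes $\sigma_n(C)$ by at most $\sigma_{\rho+1}(A)$.

Parts (iii) and (iv) imply the two bounds of \cite[Theorem 5.4]{PZ14}. The
first of those is $\nu_n^+\nu^+_{n,n}$, for $r\ge2n-\rho$. The second is our
bound (iv) with its term $\nu_{n,p}\nu_p^+$ multiplied by
$\nu_{n,p}\nu^+_{p,p}\|C\|\,\|C_-^{-1}\|$, and this multiplier is at least 1.
Indeed, its first two factors are $\|\bar V\|$ and the norm of the inverse of
a square block of a rotation of $\bar V$. Also $\|C\|\ge\sigma_n(C_-)$,
because $C$ and $C_-$ agree on the nonzero space $\mathcal N(\bar V^T)$.

Part (ii) is the improvement asked for in \cite[Section 5.3]{PZ14}. For
$r\le n$ and any fixed failure probability, the facts in the Appendix turn it
into
$$\|C^{-1}\|=O\Big(\frac{n\sqrt r}{\sigma_\rho(A)}
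\max\Big\{1,\frac{\sqrt r}{p+1}\Big\}\Big).$$
\end{remark}

\begin{remark}\label{redep}
For $p>0$ we assume that $U$ and $V$ are independent, as the proof of
\cite[Theorem 5.4]{PZ14} implicitly does, and we make no claim about $U=V$.
Arbitrary dependence cannot be allowed: two standard normal variables $u$ and
$v$ can be coupled so that $1+uv=0$ with positive probability.
\end{remark}

\subsection{Extension to rectangular matrices}

Let $A$ be $m\times n$ with $m>n$, and let $U\in\mathcal G^{m\times r}$.
Choose an $m\times n$ matrix $S$ with orthonormal columns whose range
contains $\mathcal R(A)$. Then $S^TC=S^TA+(S^TU)V^T$, where $S^TA$ has the
singular values of $A$ and $S^TU$ is Gaussian. Since
$\|Cx\|\ge\|S^TCx\|$, the bounds of Theorem \ref{thadd} for the inverse of
$S^TC$ apply to $\|C^+\|$. This is the reduction of
\cite[Theorem 5.5]{PZ14}. For $m<n$, transpose.

%------------------------------------------------------------------------------
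\section{Conclusions}\label{sconc}

The augmentation theorem of \cite{PZ14} follows from the two inequalities
(\ref{eqtwo}) and the triangle inequality. Applying them twice gives
northwestern augmentation, and exchanging the roles of the two blocks gives
the dual theorem. Together with Lemma \ref{lerec} they also give additive
preprocessing of any rank.

We have not revisited the algorithms of \cite{PZ14}, its structured
preprocessors, or its northwestern augmentations with a fixed corner block
(Theorems 4.3 and 6.2 there). A short treatment of the case $U=V$ with
$r>n-\rho$ would be a natural next step.

\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

%------------------------------------------------------------------------------
\section{Estimates for the Norms of Gaussian Matrices and Their Inverses}

These known estimates are used only in Corollary \ref{cowest} and in the last
display of Remark \ref{recomp}.

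\begin{fact}\label{fanorm}
{\rm \cite[Propositions 10.1 and 10.3]{HMT11}.}
We have $\mathbb E\,\nu_{i,j}\le\sqrt i+\sqrt j$, and for $u\ge0$,
$${\rm Probability}\{\nu_{i,j}>\sqrt i+\sqrt j+u\}\le\exp(-u^2/2).$$
\end{fact}

\begin{fact}\label{fainv}
For $d\ge1$, $p\ge0$, $q=d+p$, and $t\ge1$,
$${\rm Probability}\Big\{\nu^+_{d,q}\ge\frac{et\sqrt q}{p+1}\Big\}
\le t^{-p-1}.$$
Consequently $\mathbb E\,\nu^+_{d,q}\le e\sqrt q/p$ for $p\ge1$.
\end{fact}

For $d\ge2$ the tail bound follows from \cite[Proposition A.3]{HMT11}, which
rests on \cite{CD05}. For $d=1$ it follows from the Chernoff bound
${\rm Probability}\{\chi_q^2\le\theta q\}\le(e\theta)^{q/2}$. Integrating the
tail gives the expectation.

\begin{fact}\label{fasst}
{\rm \cite[Theorem 3.3]{SST06}.}
For $t>0$, ${\rm Probability}\{\nu_h^+\ge t\}\le2.35\sqrt h/t$.
\end{fact}

%------------------------------------------------------------------------------
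\end{document}
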